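\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\theoremstyle{remark}
\newtheorem*{Lit}{Literature}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\numberwithin{equation}{section}

\begin{document}
\title{HARA Utility and the Long-Run Comparison\\ of Incomplete Markets}
\author{Claude}
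\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two incomplete semimartingale markets for many investors at once. Suppose that the first market is strictly preferred by all HARA investors in a range that includes exponential and logarithmic utility. If the markets are repeated independently and the second satisfies an integrability condition, then beyond one common horizon the first is preferred by every investor whose risk tolerance has its slope in that range. For finite markets and the full range, this covers all risk-averse investors and classifies the additive, monotone performance measures of a market. For dependent returns with smooth long-run growth rates and an entropy bound, we obtain a comparison for decreasing absolute risk aversion in which it suffices to buy and hold finitely many power-optimal portfolios.
\end{abstract}

\section{Introduction}

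Most of what can be computed about optimal investment in an incomplete market concerns power, logarithmic, exponential or quadratic utility. These are the utility functions with affine risk tolerance, the HARA class. We ask what they reveal about other investors. If the HARA investors prefer one market to another, does everybody?

Our starting point is the work of Nutz~\cite{Nutz}, who studies the problem for the utility $x^p/p$ as a function of $\beta=1/(1-p)$ and relates the limits $\beta\to0$ and $\beta\to1$ to exponential and logarithmic utility. After normalization, the optimal values of these problems form a single curve $\beta\mapsto\phi(\beta)$, which truncated powers extend to $\beta<0$. We call this curve the \emph{spectrum} of the market. We show that in the long run it governs the ranking of markets by investors whose preferences have no scaling property at all.

Our first result concerns independent repetitions of markets $A$ and $B$. Fix an interval $J\supseteq[0,1]$ and consider the investors whose risk tolerance has its slope in $J$. Under an integrability condition on $B$, the number of periods in $A$ that compensates \emph{all} of them, at every initial capital, for the loss of $n$ periods in $B$ is
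\[
 n\,\sup_{\beta\in J}\frac{\phi_B(\beta)}{\phi_A(\beta)}+o(n).
\]
For $J=[0,\beta_2]$, the investors have decreasing absolute risk aversion and only the problems of~\cite{Nutz} enter the formula. For $J=[-\infty,\infty]$, which is permitted when $B$ is finite, the result covers every nondecreasing concave utility function. This case extends the theorem of Mu, Pomatto, Strack and Tamuz~\cite{MPST} on Blackwell dominance in large samples, which corresponds to complete markets.

The second result is an exact form of this comparison. If $\phi_A>\phi_B$ on $J$ and the same integrability condition holds, there is a complete market $C$, with finite spectrum on $J$, such that every risk-averse investor prefers ``first $A$, then $C$'' to ``first $C$, then $B$.''

The third result drops independence, for $J=[0,\beta_2]$ with $\beta_2<\infty$. It assumes instead that the spectrum per unit of time has a smooth limit and that nearly optimal martingale measures have linearly growing entropy. In the better market it is then enough to buy and hold finitely many power-optimal portfolios, the same ones for all investors.

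Incompleteness is the main difficulty. Each value of $\beta$ has its own optimal martingale measure, and a general investor is sensitive to many values of $\beta$ at once. For the first two results we let the outcome of the auxiliary market $C$ select the martingale measure in $B$. This is why $C$ comes before $B$ and after $A$.

Section~\ref{se:prelim} describes the model and Section~\ref{se:main} states the results and discusses earlier work. Section~\ref{se:tools} collects the tools, and Section~\ref{se:aux} constructs the auxiliary market. The theorems are proved in Sections~\ref{se:repeated} and~\ref{se:dependent}. The appendix verifies the integrability condition for three classes of models.

\section{Preliminaries}\label{se:prelim}

For a random variable $X\ge0$ we write $\|X\|_p=E[X^p]^{1/p}$ if $p\in\R\setminus\{0\}$ and $\|X\|_0=\exp E[\log X]$. A \emph{density} is a random variable $Z\ge0$ with $E[Z]=1$. Throughout,
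\[
 J=[\beta_1,\beta_2],\qquad -\infty\le\beta_1\le0,\quad 1\le\beta_2\le\infty,
\]
is a closed interval of the extended line. With $\beta$ we associate the exponents $p=1-1/\beta$ and $q=1-\beta$. In particular, $q_1=1-\beta_1\ge1$ and $q_2=1-\beta_2\le0$.

\subsection{Markets and Investors}

A \emph{market} $A$ consists of a filtered probability space satisfying the usual conditions, a horizon $T$, and a semimartingale $S$ of prices that has an equivalent $\sigma$-martingale measure. There is no interest. Let $\cG$ be the convex cone of bounded random variables dominated by $\int_0^T\vartheta\,dS$ for some strategy $\vartheta$ whose gains process is bounded from below. A \emph{pricing density} is a density $Z$ with $E[ZG]\le0$ for all $G\in\cG$. The market is \emph{complete} if $\cG=\{G\in L^\infty:E[ZG]\le0\}$ for one density $Z$, and \emph{finite} if its sample space is finite.

A \emph{utility function} is a nondecreasing concave function $U:(\ell,\infty)\to\R$, where $\ell\ge-\infty$. We denote the value function by
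\begin{equation}\label{eq:value}
 AU(x):=\sup\big\{E[U(x+G)]:\ G\in\cG,\ \essinf(x+G)>\ell\big\},\qquad x>\ell.
\end{equation}
By concavity and truncation, the restriction to such $G$ does not lower the usual value. Either $AU$ is a utility function or $AU\equiv\infty$, and we set $A\infty=\infty$. The operator $A$ is monotone and $AU\ge U$. Following dynamic programming, we define the value of trading first in $A$ and then in an independent market $B$ as $ABU:=A(BU)$. Thus $A^nU$ is the value of $n$ independent periods of $A$.

We call $U$ \emph{smooth} if, on some interval $(\ell,\ell')$, it is twice continuously differentiable, $U''<0$, and $U'$ has range $(0,\infty)$. Its \emph{risk tolerance} there is $\tau=-U'/U''$. For $K\ge1$, let $\cU(J,K)$ be the set of smooth utility functions with
\begin{equation}\label{eq:class}
 \frac1K\Big(\frac{U'(x)}{U'(x')}\Big)^{\beta_1}\le\frac{\tau(x')}{\tau(x)}\le K\Big(\frac{U'(x)}{U'(x')}\Big)^{\beta_2},\qquad \ell<x<x'<\ell'.
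\end{equation}
An inequality with an infinite exponent is omitted. For $J=[-\infty,\infty]$, we let $\cU(J,K)$ be the set of \emph{all} utility functions, smooth or not.

Since $d\log\tau=-\tau'\,d\log U'$, the case $K=1$ means $\beta_1\le\tau'\le\beta_2$. In particular, $\cU([0,\infty],1)$ consists of the smooth utility functions with decreasing absolute risk aversion. If $U$ is defined on $(0,\infty)$ and its relative risk aversion $x/\tau(x)$ stays in $[1/\beta_2,\gamma]\subset(0,\infty)$, then $U\in\cU([0,\beta_2],\gamma\beta_2)$.

\subsection{The Spectrum}

For a bounded $G$ and $\beta\in[-\infty,\infty]$, let
\[
 c_\beta(G):=\begin{cases}\log\|1+G\|_p,&\beta>0,\\ -\log E[e^{-G}],&\beta=0,\\ -\log\|(1-G)^+\|_p,&\beta<0.\end{cases}
\]
In the first case we set $c_\beta(G)=-\infty$ unless $\essinf G>-1$. The \emph{spectrum} of $A$ is
\begin{equation}\label{eq:spectrum}
 \phi_A(\beta):=\frac1{|\beta|}\sup_{G\in\cG}c_\beta(G)\in[0,\infty],
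\end{equation}
where the factor $1/|\beta|$ is omitted for $\beta\in\{0,\pm\infty\}$. For $\beta\in(0,\infty)\setminus\{1\}$ we have $\phi_A(\beta)=\log L_0(p)/(\beta-1)$, where $L(p)$ is the opportunity process of~\cite{Nutz} for standard power utility without consumption. In the Black--Scholes model with Sharpe ratio $\lambda$, the spectrum equals $\lambda^2T/2$ on $\R$.

The associated HARA utility $U_\beta$ is $x^p/p$ on $(0,\infty)$ if $\beta>0$, read as $\log x$ if $\beta=1$. It is $-e^{-x}$ on $\R$ if $\beta=0$, and $-(x^-)^p/p$ on $\R$ if $\beta<0$. For $c\in\R$, define $U_\beta^c(x)$ as $U_0(x+c)$ if $\beta=0$, as $U_{\pm\infty}(xe^{\pm c})$ if $\beta=\pm\infty$, and as $U_\beta(xe^{\beta c})$ otherwise. Then $U_\beta^c\le U_\beta^{c'}$ if and only if $c\le c'$, and scaling gives
\begin{equation}\label{eq:hara}
 AU_\beta^c=U_\beta^{c+\phi_A(\beta)}\qquad\text{if }\phi_A(\beta)<\infty.
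\end{equation}

The dual quantities are multiples of the R\'enyi divergences,
\[
 D_\beta(Z):=\frac{\log E[Z^q]}{q(q-1)},\qquad D_0(Z):=E[Z\log Z],\qquad D_1(Z):=-E[\log Z],
\]
with $D_{-\infty}(Z):=\log\esssup Z$ and $D_\infty(Z):=-\log\essinf Z$.

We say that a density $Z$ is \emph{$J$-integrable} if $E[Z^u]<\infty$ for some $u>q_1$ and for some $u<q_2$. If $\beta_1=-\infty$, the first requirement is replaced by boundedness of $Z$; if $\beta_2=\infty$, the second is replaced by boundedness of $1/Z$. A market $B$ is \emph{regular on $J$} if
\[
 \phi_B(\beta)=\inf\big\{D_\beta(Z):Z\text{ is a $J$-integrable pricing density}\big\}<\infty,\qquad\beta\in J.
\]
This is the integrability condition mentioned in the introduction. The following examples are verified in the appendix.

\begin{Prop}\label{pr:regular}
A market is regular on $J$ in each of the following cases.
\begin{enumerate}
\item It is finite.
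\item It is complete and its pricing density is $J$-integrable.
\item $J$ is bounded, all martingales are continuous, and $S=S_0+M+\int d\langle M\rangle\lambda$, where $M$ is a local martingale and $\int_0^T\lambda^\top d\langle M\rangle\lambda$ is bounded.
\end{enumerate}
\end{Prop}

\section{Main Results}\label{se:main}

\subsection{Repeated Markets}

\begin{Thm}\label{th:repeated}
Let $A$ be any market, let $B$ be regular on $J$, and let $K\ge1$.
\begin{enumerate}
\item If $r>0$ and $\phi_B<r\phi_A$ on $J$, there exists $N$ such that
\[
 B^nU\le A^mU\qquad\text{for all }U\in\cU(J,K),\ n\ge N,\ m\ge rn.
\]
\item If $m,n\ge1$ and $B^nU\le A^mU$ for all $U\in\cU(J,K)$, then $n\phi_B\le m\phi_A$ on $J$.
\end{enumerate}
Consequently, if $\phi_A>0$ on $J$, the smallest $m=m(n)$ with the property in (ii) satisfies
\[
 \lim_{n\to\infty}\frac{m(n)}n=\sup_{\beta\in J}\frac{\phi_B(\beta)}{\phi_A(\beta)}.
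\]
\end{Thm}

The horizon $N$ depends neither on the utility function nor on the initial capital. With $r=1$ we obtain the following two statements.

First, let $B$ be regular on $[0,\beta_2]$, where $\beta_2<\infty$. Suppose that $A$ is strictly preferred by the exponential investor and by all power investors with relative risk aversion at least $1/\beta_2$. Then at long horizons $A$ is preferred for all smooth utility functions with $0\le\tau'\le\beta_2$. It is also preferred for all those with relative risk aversion in a given interval $[1/\beta_2,\gamma]$.

Second, let $B$ be finite and $\phi_A>\phi_B$ on $[-\infty,\infty]$. Then at long horizons $A$ is preferred by all risk-averse investors.

The second statement determines the consistent ways of rating a market by one number. Let $\varpi(\beta):=1+|\beta|$ on $\R$ and $\varpi(\pm\infty):=1$. Note that the succession $AB$ of two finite markets is again a finite market.

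\begin{Cor}\label{co:index}
Let $\Phi$ assign a real number to each finite market. The following are equivalent.
\begin{enumerate}
\item $\Phi(AB)=\Phi(A)+\Phi(B)$, and $\Phi(B)\le\Phi(A)$ whenever $BU\le AU$ for all utility functions $U$.
\item $\Phi(A)=\int\varpi\,\phi_A\,d\mu$ for a finite measure $\mu$ on $[-\infty,\infty]$.
\end{enumerate}
\end{Cor}

\begin{Remark}
The values $\beta<0$ are needed once increasing absolute risk aversion is allowed. Let $A$ be complete with a density that takes the values $1/2$ and $3/2$. Let $B$ be complete with a density that equals $2$ with probability $\eps$ and is constant otherwise. As $\eps\to0$, $\varpi\phi_B\to0$ uniformly on $[0,\infty]$. So for small $\eps$ all power and exponential investors prefer $A$. But $\phi_B(-\infty)>\phi_A(-\infty)$, so at every horizon some risk-averse investor strictly prefers $B$.
\end{Remark}

\begin{Lit}
The values $\phi(\beta)$ are monotone transforms of the generalized Sharpe ratios of \v{C}ern\'y~\cite{Cerny}. Their dual minimizers are the $q$-optimal martingale measures; see~\cite{GR,MT}. Results on the dependence on $\beta$, such as~\cite{MT,Nutz,Xing}, concern one market and utility functions that are close to a HARA function.

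For complete markets, $BU\le AU$ for all $U$ means that the two densities are in convex order, which is Blackwell's order for binary experiments. For complete markets with densities bounded above and away from zero, and $J=[-\infty,\infty]$, Theorem~\ref{th:repeated} and Corollary~\ref{co:index} are due to Mu, Pomatto, Strack and Tamuz~\cite{MPST}. We follow their formulation of the questions, and their route from the theorem to the corollary. Farooq et al.~\cite{FFHT} treat experiments with more than two states. In these works each state has one fixed distribution.

An incomplete market has a convex set of pricing measures, from which one may choose adaptively in each period. Brand\~ao et al.~\cite{BHLP} find the Stein and Chernoff exponents for testing against such sets, but not an order that is valid for all decision problems. Incomplete markets in which a single deflator stochastically dominates all others are studied in~\cite{KSi,MSZ}; we make no such assumption. We do not know whether Theorem~\ref{th:repeated} has a version for all utility functions when $B$ is a diffusion model, and we do not estimate $N$.
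\end{Lit}

\subsection{An Exact Comparison}

A long horizon can be replaced by one auxiliary market. No condition on the utility function is needed here, even if $J$ is bounded.

\begin{Thm}\label{th:catalyst}
Let $A$ be any market and let $B$ be regular on $J$. If $\phi_B<\phi_A$ on $J$, there is a complete market $C$ with $\phi_C<\infty$ on $J$ such that
\[
 CB^nU\le A^nCU\qquad\text{for all }n\ge1\text{ and all utility functions }U.
\]
Conversely, if such a market $C$ exists, then $\phi_B\le\phi_A$ on $J$.
\end{Thm}

\begin{Lit}
An auxiliary system of this kind is called a \emph{catalyst} in quantum information; see Jonathan and Plenio~\cite{JP} and Turgut~\cite{Turgut}. Independent noise is used to create stochastic dominance in~\cite{PST}, and the idea of taking a wide truncated Gaussian for this purpose appears in~\cite{MPST2}. In those settings the order of the factors is irrelevant. Incomplete markets do not commute, and the new step here is to put the catalyst on opposite sides and let it select the pricing measure.
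\end{Lit}

\subsection{Dependent Returns}

Now let $(A_n)$ and $(B_n)$ be arbitrary sequences of markets, for instance two factor models run until time $n$. For $\beta\in(0,\infty)$ with $\phi_{A_n}(\beta)<\infty$, let $X_{n,\beta}$ be the optimal terminal wealth in $A_n$ for $U_\beta$ and unit capital. It exists by~\cite[Theorem~2.2]{KS}.

\begin{Thm}\label{th:dependent}
Let $1\le\beta_2<\beta_3<\infty$ and $K\ge1$. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item The spectra are finite on $[0,\beta_3]$, and there $\phi_{A_n}/n\to a$ and $\phi_{B_n}/n\to b$ pointwise. The real functions $a,b$ are continuous on $[0,\beta_3]$ and continuously differentiable on $(0,\beta_3)$.
\item For each $\beta\in[0,\beta_3]$ there are pricing densities $Z_{n,\beta}$ of $B_n$ with $D_\beta(Z_{n,\beta})=nb(\beta)+o(n)$ and $D_0(Z_{n,\beta})=O(n)$.
\end{enumerate}
If $b<a$ on $[0,\beta_2]$, there are a finite set $F\subset(0,\beta_3)$ and a number $N$ such that
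\begin{equation}\label{eq:funds}
 B_nU(x)\le\sup_{\alpha\in\R_+^F}E\Big[U\Big(x+\sum_{\beta\in F}\alpha_\beta(X_{n,\beta}-1)\Big)\Big]\le A_nU(x)
\end{equation}
for all $n\ge N$, $U\in\cU([0,\beta_2],K)$ and $x>\ell$. The supremum is over those $\alpha$ for which the essential infimum of the wealth exceeds $\ell$.
\end{Thm}

Continuity at $\beta=0$ says that the high risk aversion limit of~\cite{Nutz} commutes with the long-run limit. If $b>0$, we may take $A_n=B_{\lceil(1+\eps)n\rceil}$. The result is a fund separation theorem. Given a fraction $\eps$ of extra time, static positions in finitely many power-optimal funds do as well as any dynamic strategy, for all investors in the class.

\begin{Example}
Let $dS=\lambda\,dt+dW$, where the bounded process $\lambda$ is independent of the Brownian motion $W$, and put $\kappa=\frac12\int_0^n\lambda_t^2\,dt$. The spectrum at horizon $n$ is
\[
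 \phi(\beta)=\frac{\log E[e^{(\beta-1)\kappa}]}{\beta-1},\qquad\beta\in\R,
\]
read as $E[\kappa]$ at $\beta=1$. Indeed, the myopic strategy, approximated by stopping, attains this value. It is also the value of $D_\beta$ at the pricing density proportional to $e^{(\beta-1)\kappa}\mathcal E(-\int\lambda\,dW)_n$, whose entropy is $O(n)$. If $\lambda$ is a function of an irreducible finite Markov chain, then $\phi/n$ has an analytic limit by the Perron--Frobenius theorem. So (a) and (b) hold.

If instead $\kappa$ equals $0$ or $k>0$ with equal probability, then
\[
 q(q-1)\phi(1-q)=(q-1)\big(\log2-\log(1+e^{-qk})\big).
\]
This function approaches its asymptote from below as $q\to\infty$, so it is not convex. In a complete market it would be the convex function $\log E[Z^q]$. Thus an incomplete market need not share its spectrum with any complete one.
\end{Example}

\begin{Lit}
Long-run growth rates for power utility in factor models are computed by Guasoni and Robertson~\cite{GRo}. Turnpike theorems~\cite{HR,GKRX,GMX} connect such results to utility functions that behave like one power at large wealth. Theorem~\ref{th:dependent} has no asymptotic condition of that kind and is uniform in $U$, but it compares values rather than optimal strategies. Exact fund separation is studied in~\cite{SST}.
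\end{Lit}

\section{Tools and Ideas for the Proofs}\label{se:tools}

\subsection{Duality}

Let $U^*(y):=\sup_{x>\ell}\{U(x)-xy\}$ for $y\ge0$. This function is convex and lower semicontinuous, and $U(x)=\inf_y\{U^*(y)+xy\}$. Hence inequalities between value functions are equivalent to inequalities between their conjugates. An \emph{adapted product} of $k$ densities from a set $\cZ$ is a random variable $\prod_{i\le k}Z_i(\omega_1,\dots,\omega_i)$ on the product space, with $Z_i$ measurable and $Z_i(\omega_1,\dots,\omega_{i-1},\cdot)\in\cZ$.

\begin{Lemma}\label{le:duality}
Let $U$ be a utility function, $y\ge0$ and $k\ge1$.
\begin{enumerate}
\item $(A^kU)^*(y)\le E[U^*(yZ)]$ if $Z$ is an adapted product of $k$ pricing densities.
\item Let $G^1,\dots,G^d\in\cG$ take finitely many values, and define $A'\le A$ by restricting~\eqref{eq:value} to their nonnegative linear combinations. Let $\cZ_1'$ be the set of $\sigma(G^1,\dots,G^d)$-measurable densities $Z$ with $E[ZG^i]\le0$ for all $i$, and let $\cZ_k'$ be the set of their $k$-fold adapted products. Then $\cZ_k'$ is nonempty and compact, and $((A')^kU)^*(y)\ge E[U^*(yZ)]$ for some $Z\in\cZ_k'$.
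\item If $C$ is complete with pricing density $Z$, then $(CU)^*(y)=E[U^*(yZ)]$. The law of any strictly positive density arises from such a market.
\end{enumerate}
\end{Lemma}

\begin{proof}
In (i) and (ii), induction reduces the claim to $k=1$. Then (i) follows from $U(x+G)\le U^*(yZ)+yZ(x+G)$.

(ii) The set $\cZ_1'$ is a polytope containing the conditional expectation of any pricing density. We may assume $(A'U)^*(y)<\infty$. This number is the value of the finite-dimensional concave program
\[
 \sup\Big\{E[U(X)]-xy:\ x\in\R,\ \alpha\in\R^d_+,\ X>\ell,\ X\le x+\sum_i\alpha_iG^i\Big\},
\]
whose constraints force $x>\ell$. Slater's condition holds. Hence there is a multiplier $Y\ge0$ such that the value equals
\[
 \sup_{x,\alpha,X}\Big\{E[U(X)-YX]+x(E[Y]-y)+\sum_i\alpha_iE[YG^i]\Big\}.
\]
Finiteness gives $E[Y]=y$ and $E[YG^i]\le0$. Thus $Y=yZ$ with $Z\in\cZ_1'$, and the value is $E[U^*(Y)]$.

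(iii) Here $(CU)^*(y)$ is the supremum of $E[U(X)-yZX]$ over all $X$ with values in a compact subset of $(\ell,\infty)$. Maximize pointwise over an increasing sequence of compact intervals and use monotone convergence. For the last claim, realize the density on Wiener space, write it as $\mathcal E(-\int\lambda\,dW)_T$, and take $dS=\lambda\,dt+dW$.
\end{proof}

\subsection{Time Values}

For a density $Z$ and $s\in\R$, let
\[
 m_Z(s):=E[1\wedge Ze^{-s}],\qquad t_Z(s):=1\wedge e^{-s}-m_Z(s).
\]
Thus $t_Z(s)=E[(Ze^{-s}-1)^+]$ for $s\ge0$ and $t_Z(s)=E[(1-Ze^{-s})^+]$ for $s\le0$. It is the time value of an option on $Z$, per unit of the strike $e^s$. We have $0\le t_Z\le1$, and $Z\mapsto t_Z(s)$ is convex and continuous in $L^1$.

The inequality $t_Z\le t_{Z'}$ is the convex order $Z\cx Z'$. It implies $E[U^*(yZ)]\le E[U^*(yZ')]$ for every utility function, because $U^*$ is an increasing limit of piecewise linear convex functions.

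If $V\in C^2(0,\infty)$ is convex and $V(0)=V(0+)$, Taylor's formula gives
\[
 E[V(Z)]-V(1)=\int e^{2s}V''(e^s)\,t_Z(s)\,ds.
\]
We use two cases. First,
\begin{equation}\label{eq:laplace}
 d_q(Z):=\int e^{qs}t_Z(s)\,ds=\frac{e^{q(q-1)D_{1-q}(Z)}-1}{q(q-1)},
\end{equation}
read as $D_{1-q}(Z)$ for $q\in\{0,1\}$. For every $q$, this is a continuous, strictly increasing function of $D_{1-q}(Z)$. Second, for smooth $U$ and $y>0$,
\begin{equation}\label{eq:mix}
 E[U^*(yZ)]-U^*(y)=\int\nu(s)t_Z(s)\,ds,\qquad \nu(s):=ye^s\,\tau\big((U')^{-1}(ye^s)\big).
\end{equation}
In terms of $\nu$, the two inequalities in~\eqref{eq:class} read
\begin{equation}\label{eq:nu}
 \nu(s)\le Ke^{q_1(s-s')}\nu(s')\ \text{ for }s\ge s',\qquad \nu(s)\le Ke^{q_2(s-s')}\nu(s')\ \text{ for }s\le s'.
\end{equation}

Finally, let $\xi$ have the Lebesgue density $f$ and satisfy $E[e^\xi]=1$. Let $(Z_w)_{w\in\R}$ be a measurable family of densities independent of $\xi$. Conditioning on $\xi$ gives
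\begin{equation}\label{eq:product}
 t_{e^\xi Z_\xi}(v)-t_{e^\xi}(v)=\int f(v-s)\,t_{Z_{v-s}}(s)\,ds.
\end{equation}

\subsection{The Strategy for the Proofs}

By~\eqref{eq:laplace}, an inequality between spectra compares Laplace transforms of time values, whereas unanimous preference requires a pointwise comparison. Formula~\eqref{eq:product} links the two. If the slope $-q$ of $\log f$ varies slowly, its right-hand side is close to $f(v)\,d_q(Z_v)$. Each strike $e^v$ therefore involves only one exponent $q$, and we are free to choose $Z_v$ nearly optimal for that exponent in the market $B$. In the market $A$ we need a lower bound for every pricing density, which the spectrum provides. This proves Theorem~\ref{th:catalyst}.

The catalyst is used only once, however large $n$ is. For investors in $\cU(J,K)$ it is worth less than a fixed number of periods in $A$, and Theorem~\ref{th:repeated} follows. For Theorem~\ref{th:dependent} we estimate the time values directly by large deviations.

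\section{Auxiliary Results}\label{se:aux}

\subsection{Dependence on the Exponent}

For $G\in\cG$, let $\phi_G$ be defined by~\eqref{eq:spectrum} with the cone $\{\alpha G:\alpha\ge0\}$ in place of $\cG$.

\begin{Lemma}\label{le:spectrum}
\begin{enumerate}
\item $\phi_A$ is the supremum of $\phi_G$ over all finitely valued $G\in\cG$. Moreover, $\phi_G(\beta)\le D_\beta(Z)$ for any density $Z$ with $E[ZG]\le0$.
\item $\varpi\phi_G$ is lower semicontinuous on $[-\infty,\infty]$. If $Z$ is $J$-integrable, then $\beta\mapsto\varpi(\beta)D_\beta(Z)$ is finite and continuous on $J$.
\item $|\beta|\phi_A(\beta)\to\phi_A(\pm\infty)$ as $\beta\to\pm\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Each $G\in\cG$ is a uniform limit of finitely valued random variables below it, and these belong to $\cG$. For finite $\beta\ne0$ we have $D_\beta(Z)=-\beta^{-1}\log\|Z\|_q$. The inequality follows from
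\[
 \|1+\alpha G\|_p\|Z\|_q\le E[Z(1+\alpha G)]\le1\quad(\beta>0),\qquad 1\le\|(1-\alpha G)^+\|_p\|Z\|_q\quad(\beta<0),
\]
which are H\"older's inequalities for $p<1$ and $p>1$. The cases $\beta=\pm\infty$ are the same, with the essential bounds of $Z$. For $\beta=0$, Jensen's inequality gives $-\log E[e^{-\alpha G}]\le\alpha E[ZG]+E[Z\log Z]$.

(ii) Away from $\beta=0$, both claims follow from the continuity of power means in the exponent. As $\beta\to0$, we have $D_\beta(Z)\to D_0(Z)$ and
\[
 \phi_G(\beta)\ge\frac{c_\beta(|\beta|\alpha G)}{|\beta|}=\frac{\log E[(1+\beta\alpha G)^{1-1/\beta}]}{\beta-1}\to c_0(\alpha G).
\]
The latter is the convergence of shifted power utilities in~\cite[Remark~3.3]{Nutz}.

(iii) For each $G$, $c_\beta(G)$ increases to $c_{\pm\infty}(G)$ as $\beta\to\pm\infty$.
\end{proof}

\subsection{Construction of the Catalyst}

\begin{Prop}\label{pr:catalyst}
Let $\cZ$ be a convex set of $J$-integrable densities, and let $\cZ'$ be a nonempty compact set of densities on a finite probability space. Suppose that
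\[
 \inf_{Z\in\cZ}D_\beta(Z)<\inf_{Z'\in\cZ'}D_\beta(Z')\qquad\text{for all }\beta\in J.
\]
Then there are an independent $J$-integrable density $e^\xi$ and a measurable family $(Z_w)_{w\in\R}\subseteq\cZ$ such that
\[
 e^\xi Z_\xi\cx e^\xi Z'\qquad\text{for all }Z'\in\cZ'.
\]
\end{Prop}

\begin{proof}
\emph{Step 1: infinite endpoints.} Suppose that $\beta_1=-\infty$. The hypothesis at $-\infty$ gives $Z^+\in\cZ$, $h\ge0$ and $\delta>0$ such that $Z^+\le e^h$ and $\max Z'>e^{h+2\delta}$ for all $Z'\in\cZ'$. By compactness, there is $c>0$ with $t_{Z'}\ge c$ on $[h+\delta,h+2\delta]$ for all $Z'$. Choose $q_+>1$ with $c\delta e^{q_+\delta}>1$. Since $t_{Z^+}\le1_{(-\infty,h]}$,
\begin{equation}\label{eq:edge}
 d_{q_+}(Z^+)\le e^{q_+h}<\inf_{Z'\in\cZ'}\int_{h+\delta}^{h+2\delta}e^{q_+s}t_{Z'}(s)\,ds.
\end{equation}
If $\beta_2=\infty$, we choose in the same way $Z^-\ge e^{-h'}$ and $q_-<-1$. They satisfy the analogue of~\eqref{eq:edge} with the interval $[-h'-2\delta',-h'-\delta']$.

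\emph{Step 2: a continuous selection.} Let $\underline d(q):=\inf_{\cZ'}d_q$. By Fatou's lemma and compactness, $\underline d$ is lower semicontinuous. Let $Q$ be the compact interval $[q_2,q_1]$, with an infinite endpoint replaced by $q_-$ or $q_+$ from Step~1. By hypothesis and~\eqref{eq:laplace}, each $q\in Q$ admits $Z\in\cZ$ with $d_q(Z)<\underline d(q)$. As $Z$ is $J$-integrable, $q\mapsto d_q(Z)$ is continuous on a neighborhood of $Q$. So the inequality persists on an open interval around $q$.

We cover $Q$ by finitely many of these intervals, with densities $Z^1,\dots,Z^d$, and we include $Z^\pm$ where they are defined. If $\beta_1$ is finite, choose $q_+>q_1$ so close to $q_1$ that $[q_1,q_+]$ is covered and $d_{q_+}(Z^i)<\infty$ for all $i$. If $\beta_2$ is finite, choose $q_-<q_2$ likewise. In all cases $q_-<0$ and $q_+>1$.

Since $d_q$ is convex in $Z$, a partition of unity yields a continuous map $q\mapsto Z(q)$ into the convex hull of the $Z^i$ such that
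\begin{equation}\label{eq:selection}
 d_q(Z(q))<\underline d(q),\qquad q\in[q_-,q_+].
\end{equation}
By~\eqref{eq:edge} we can arrange that $Z(q_\pm)=Z^\pm$ whenever $Z^\pm$ is defined.

\emph{Step 3: the kernel.} For $L>0$, let
\[
 \chi_L(w):=(q_-\vee w/L)\wedge q_+,\qquad f_L(w):=\exp\Big(-\int_0^w\chi_L(u)\,du\Big),\qquad Z_w:=Z(\chi_L(w)).
\]
We claim that for all large $L$, the function $f=f_L$ satisfies
\begin{equation}\label{eq:star}
 \int f(v-s)\,t_{Z_{v-s}}(s)\,ds\le\int_{-L}^Lf(v-s)\,t_{Z'}(s)\,ds\qquad\text{for all }v\in\R,\ Z'\in\cZ'.
\end{equation}
Otherwise~\eqref{eq:star} fails at some $(v_L,Z'_L)$ along a sequence $L\to\infty$. We may assume that $\chi_L(v_L)\to q$ and $Z_L'\to Z'\in\cZ'$. As $\chi_L$ is $(1/L)$-Lipschitz, we have for each $s$
\[
 \chi_L(v_L-s)\to q,\qquad \frac{f_L(v_L-s)}{f_L(v_L)}\to e^{qs}.
\]
Divide both sides of~\eqref{eq:star} by $f_L(v_L)$. The left integrand is then dominated by the integrable function $(e^{q_-s}+e^{q_+s})\sum_it_{Z^i}(s)$, so the left side tends to $d_q(Z(q))$. By Fatou's lemma, the lower limit of the right side is at least $d_q(Z')\ge\underline d(q)$. This contradicts~\eqref{eq:selection}.

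\emph{Step 4: truncation.} Suppose that $\beta_1=-\infty$. Take $L$ so large that, in addition, $h+2\delta\le L$ and $Z^i\le e^L$ for all $i$. Set $f:=0$ to the right of $w_+:=Lq_++2L$. We check that~\eqref{eq:star} remains true.

If $v\le w_+-L$, the right side is unchanged and the left side can only decrease. Let $v>w_+-L$. Only $s\le L$ contributes on either side, and then $v-s>Lq_+$. For such $s$,
\[
 Z_{v-s}=Z^+,\qquad f(v-s)=f_L(v)\,e^{q_+s}\,1_{\{s\ge v-w_+\}}.
\]
If $v-w_+\ge h$, the left side vanishes. If $v-w_+<h$, the inequality follows from~\eqref{eq:edge}.

If $\beta_2=\infty$, we set $f:=0$ to the left of $Lq_--2L$ and argue symmetrically. The two truncations do not interfere, since the argument near each cut involves $f$ only on the corresponding half-line.

\emph{Step 5: normalization.} The integral $\int e^{qw}f(w)\,dw$ is finite for $q\in(q_-,q_+)$, in particular for $q=0$ and $q=1$. Inequality~\eqref{eq:star} is preserved if we multiply $f$ by a constant, and if we translate $f$ and $(Z_w)$ together. So we may assume that $f$ is the Lebesgue density of a random variable $\xi$ with $E[e^\xi]=1$. By construction, $e^\xi$ is $J$-integrable. Now~\eqref{eq:product} and~\eqref{eq:star} give $t_{e^\xi Z_\xi}\le t_{e^\xi Z'}$.
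\end{proof}

\subsection{The Price of the Catalyst}

\begin{Lemma}\label{le:price}
Let $Y$ be a $J$-integrable density and $K\ge1$. There is $\eta>0$ such that every density $Z$ with $E[\sqrt Z]\le\eta$ satisfies
\[
 E[U^*(yY)]\le E[U^*(yZ)]\qquad\text{for all }U\in\cU(J,K),\ y\ge0.
\]
\end{Lemma}

\begin{proof}
Let $c:=m_Y(1)/2>0$. Choose $M\ge1$ such that
\[
 K\int_M^\infty e^{q_1s}t_Y(s)\,ds\le c,\qquad K\int_{-\infty}^{-M}e^{q_2s}t_Y(s)\,ds\le c.
\]
At an infinite endpoint we require instead that $t_Y$ vanish on the corresponding half-line. Both are possible because $Y$ is $J$-integrable. Since $m_Z(s)\le\eta e^{-s/2}$, we have for small $\eta$
\[
 t_Z-t_Y=m_Y-m_Z\ge m_Y/2\quad\text{on }[-M,M].
\]
In particular, $t_Z-t_Y\ge c$ on $[-1,1]$.

If both endpoints are infinite, this shows $Y\cx Z$ and we are done. Otherwise $U$ is smooth, and we may assume $y>0$. Averaging~\eqref{eq:nu} over $s'\in[0,1]$ and $s'\in[-1,0]$, respectively, yields
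\[
 \int_M^\infty\nu\,t_Y\,ds\le c\int_0^1\nu\,ds,\qquad \int_{-\infty}^{-M}\nu\,t_Y\,ds\le c\int_{-1}^0\nu\,ds.
\]
Hence $\int\nu\,t_Y\,ds\le\int\nu\,t_Z\,ds$, and~\eqref{eq:mix} completes the proof.
\end{proof}

\section{Repeated Markets}\label{se:repeated}

\begin{Prop}\label{pr:swap}
Let $B$ be regular on $J$ and $\phi_B<r\phi_A$ on $J$. There is $\rho\in(0,r)$ with the following property. For all integers $i,j\ge1$ with $i\ge\rho j$, there is a complete market $C$ with $\phi_C<\infty$ on $J$ such that
\begin{equation}\label{eq:swap}
 CB^{jk}U\le A^{ik}CU\qquad\text{for all }k\ge1\text{ and all utility functions }U.
\end{equation}
Moreover, for each $K$ there is $m_0$ such that $CU\le A^{m_0}U$ for all $U\in\cU(J,K)$.
\end{Prop}

\begin{proof}
Let $\beta\in J$. By regularity and Lemma~\ref{le:spectrum}(i), there are a $J$-integrable pricing density $Z$ of $B$, a finitely valued gain $G$ of $A$, and $\rho\in(0,r)$ such that $D_\beta(Z)<\rho\,\phi_G(\beta)$. By Lemma~\ref{le:spectrum}(ii), this inequality holds on a neighborhood of $\beta$ in $J$. As $J$ is compact, finitely many pairs $(Z^1,G^1),\dots,(Z^d,G^d)$ and a single $\rho<r$ suffice for all $\beta$. With $\cZ_k'$ as in Lemma~\ref{le:duality}(ii), we obtain from Lemma~\ref{le:spectrum}(i) that
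\begin{equation}\label{eq:finite}
 \min_{l\le d}D_\beta(Z^l)<\rho\inf_{\cZ_1'}D_\beta,\qquad\beta\in J.
\end{equation}

Successive conditioning shows that $\inf_{\cZ_k'}D_\beta\ge k\inf_{\cZ_1'}D_\beta$ for every $\beta\in[-\infty,\infty]$. Let $\cZ$ be the convex hull of the products $Z^l(\omega_1)\cdots Z^l(\omega_j)$, $l\le d$. On such a product, $D_\beta$ takes the value $jD_\beta(Z^l)$. By~\eqref{eq:finite}, Proposition~\ref{pr:catalyst} therefore applies to $\cZ$ and $\cZ_i'$. Let $C$ be a complete market with pricing density $e^\xi$. Its spectrum is finite on $J$ by Lemma~\ref{le:spectrum}.

By Bayes' rule, every element of $\cZ$ is an adapted product of convex combinations of the $Z^l$, and these are pricing densities of $B$. For any utility function $U$ and $y\ge0$, Lemma~\ref{le:duality} and Proposition~\ref{pr:catalyst} now give
\begin{align*}
 (CB^jU)^*(y)&=E\big[(B^jU)^*(ye^\xi)\big]\le E\big[U^*(ye^\xi Z_\xi)\big]\le\inf_{Z'\in\cZ_i'}E\big[U^*(ye^\xi Z')\big]\\
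 &=\inf_{Z'\in\cZ_i'}E\big[(CU)^*(yZ')\big]\le(A^iCU)^*(y).
\end{align*}
Thus $CB^jU\le A^iCU$ for every $U$, and trivially for $U\equiv\infty$. Applying this to $B^{j(k-1)}U$ and using the monotonicity of $A$, we obtain~\eqref{eq:swap} by induction on $k$.

Finally, \eqref{eq:finite} at $\beta=1/2$ shows that $\theta:=\sup_{\cZ_1'}E[\sqrt{Z'}]<1$. Hence $E[\sqrt{Z'}]\le\theta^{m_0}$ on $\cZ'_{m_0}$. For large $m_0$, Lemmas~\ref{le:price} and~\ref{le:duality} yield $(CU)^*\le(A^{m_0}U)^*$ for all $U\in\cU(J,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:repeated}]
(i) Choose $i,j$ with $\rho\le i/j<r$ and put $k=\lceil n/j\rceil$. For $U\in\cU(J,K)$,
\[
 B^nU\le CB^{jk}U\le A^{ik}CU\le A^{ik+m_0}U.
\]
For large $n$ we have $ik+m_0\le rn\le m$.

(ii) If $\beta\in J$ is finite, then $U_\beta\in\cU(J,K)$, and~\eqref{eq:hara} gives $n\phi_B(\beta)\le m\phi_A(\beta)$. Lemma~\ref{le:spectrum}(iii) extends this to infinite endpoints. The formula for $m(n)$ follows from (i) and (ii).
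\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:catalyst}]
Apply Proposition~\ref{pr:swap} with $r=i=j=1$. For the converse, \eqref{eq:hara} gives $\phi_C+\phi_B\le\phi_A+\phi_C$ on $J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:index}]
That (ii) implies (i) follows from~\eqref{eq:hara}. Assume (i). For a finite market $A$, the function $\psi_A:=\varpi\phi_A$ is continuous on $[-\infty,\infty]$. Indeed, it is lower semicontinuous by Lemma~\ref{le:spectrum}, and upper semicontinuous by the same lemma and Proposition~\ref{pr:regular}(i). Moreover, $\psi_{AB}=\psi_A+\psi_B$.

Fix a complete finite market $H$ with nonconstant density, so that $\psi_H>0$. From $HU\le HHU$ we get $\Phi(H)\ge0$. Suppose that $\psi_B\le\psi_A$. Theorem~\ref{th:repeated}(i), applied to $A^kH$ and $B^k$, gives $k\Phi(B)\le k\Phi(A)+\Phi(H)$ for all $k$. Hence $\Phi(B)\le\Phi(A)$.

It follows that $(\psi_A-\psi_B)/k\mapsto(\Phi(A)-\Phi(B))/k$ is a well-defined, positive, $\mathbb Q$-linear functional on a $\mathbb Q$-linear subspace of $C([-\infty,\infty])$. It is dominated by the sublinear map $\psi\mapsto\Phi(H)\max(\psi/\psi_H)$. The Hahn--Banach theorem over $\mathbb Q$ extends it to the whole space under the same bound. The extension is positive and continuous, hence $\R$-linear, and the Riesz representation theorem provides $\mu$.
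\end{proof}

\section{Dependent Returns}\label{se:dependent}

We use the tilting step of the G\"artner--Ellis theorem~\cite{DZ}. Suppose that $\zeta_n\ge0$ and $E[\zeta_n^u]\le e^{n\Lambda(u)+o(n)}$ for each $u$ near $u_0>0$, with equality at $u_0$, and that $\Lambda$ is differentiable at $u_0$. Then Markov's inequality shows that
\begin{equation}\label{eq:tilt}
 n^{-1}\log\zeta_n\to\Lambda'(u_0)\quad\text{in probability under }\frac{\zeta_n^{u_0}}{E[\zeta_n^{u_0}]}\,dP.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:dependent}]
The second inequality in~\eqref{eq:funds} follows by truncation. To prove the first, we may increase $\beta_2$ slightly, so that it is rational and exceeds $1$. Put
\[
 \Lambda_A(q):=q(q-1)a(1-q),\qquad \Lambda_B(q):=q(q-1)b(1-q).
\]
Then $\Lambda_A<\Lambda_B$ on $(0,1)$ and $\Lambda_A>\Lambda_B$ on $[q_2,0)$.

\emph{Step 1: two sequences of densities.} Enumerate the rationals in $(0,\beta_3)\setminus\{1\}$ as $\beta^1,\beta^2,\dots$, and set
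\[
 Z_n:=\Big(1-\frac{k_n}n\Big)Z_{n,0}+\frac1n\sum_{i\le k_n}Z_{n,\beta^i}.
\]
If $k_n\to\infty$ slowly enough, then $Z_n$ is a pricing density of $B_n$ with $D_0(Z_n)\le nb(0)+o(n)$, by (b) and the convexity of $D_0$.

For each fund $X=X_{n,\beta^i}$, choose a finitely valued $G$ with
\[
 (1+X\wedge e^{n^2})/3\le1+G\le(1+X)/2.
\]
Then $G\le(X-1)/2$ is a gain in $A_n$. Suppose that the theorem is false. Then for each $k$ the first inequality in~\eqref{eq:funds} fails with $F=\{\beta^1,\dots,\beta^k\}$ for arbitrarily large $n$. By Lemma~\ref{le:duality}(i) and (ii), we find along a subsequence $U_n\in\cU([0,\beta_2],K)$, $y_n>0$ and densities $Z_n'$ such that
\begin{equation}\label{eq:contra}
 E[U_n^*(y_nZ_n')]<E[U_n^*(y_nZ_n)]
\end{equation}
and, for each fixed $i$ and large $n$,
\begin{equation}\label{eq:priced}
 E\big[Z_n'\,(X_{n,\beta^i}\wedge e^{n^2})\big]\le3.
\end{equation}
All limits below are taken along this subsequence.

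\emph{Step 2: exponents in $(0,1)$.} Let $I_A(s):=\min_{q\in[0,1]}\{\Lambda_A(q)-qs\}$, and define $I_B$ likewise. We claim that for all $s\in\R$,
\begin{equation}\label{eq:ld1}
 m_{Z_n'}(ns)\le e^{nI_A(s)+o(n)},\qquad m_{Z_n}(ns)\ge e^{nI_B(s)+o(n)}.
\end{equation}
Let $q\in(0,1)$ be rational. By~\eqref{eq:priced} and H\"older's inequality, $\|X_{n,1-q}\wedge e^{n^2}\|_p\|Z_n'\|_q\le3$. This gives $E[(Z_n')^q]\le e^{n\Lambda_A(q)+o(n)}$. The first bound follows because $1\wedge z\le z^q$.

For the second, let $\zeta_n=Z_{n,1-q}$. By Lemma~\ref{le:spectrum}(i) and (b), we may apply~\eqref{eq:tilt} with $\Lambda_B$ and $u_0=q$. Write $g(q):=\Lambda_B(q)-qs$. Since $Z_n\ge\zeta_n/n$, we obtain
\[
 \liminf n^{-1}\log m_{Z_n}(ns)\ge g(q)-qg'(q)+0\wedge g'(q).
\]
By continuity this holds for all $q\in(0,1)$. If $g'$ has a zero, we use it. If $g'>0$ throughout, we let $q\to0$ along a sequence with $qg'(q)\to0$, which exists because $g$ is continuous at $0$. If $g'<0$ throughout, we let $q\to1$ with $(1-q)g'(q)\to0$. In each case the resulting bound is at least $\min g=I_B(s)$.

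\emph{Step 3: negative exponents.} For $\beta\in(1,\beta_3)$, the function
\[
 \Gamma(p):=(\beta-1)a(\beta)=\lim n^{-1}\log E[X_{n,\beta}^p]
\]
is convex in $p$, as a limit of suprema of convex functions. Hence $\Lambda_A(q)=\beta\,\Gamma((\beta-1)/\beta)$ is convex on $[q_2,0]$. Let
\[
 s_2:=\Lambda_A'(q_2)\le\Lambda_A'(0)=-a(1),\qquad \tilde I_A(s):=\min_{q\in[q_2,0]}\{\Lambda_A(q)-qs\},
\]
and define $\tilde I_B$ likewise. We claim that for $s\in(s_2,0]$,
\begin{equation}\label{eq:ld2}
 t_{Z_n'}(ns)\ge e^{n\tilde I_A(s)+o(n)},\qquad t_{Z_n}(ns)\le e^{n\tilde I_B(s)+o(n)}.
\end{equation}
Let $q\in[q_2,0)$ be rational. From $Z_n\ge Z_{n,1-q}/n$ we get
\begin{equation}\label{eq:negmoment}
 E[Z_n^q]\le e^{n\Lambda_B(q)+o(n)}.
\end{equation}
The second bound follows, since $t_{Z_n}(ns)\le e^{-qns}E[Z_n^q]$.

For the first, let $X=X_{n,1-q}$ and $Y=X^{p-1}/E[X^p]$, and let $\tilde P$ have density $XY$. By~\eqref{eq:tilt}, $n^{-1}\log X\to\Gamma'(p)$ in $\tilde P$-probability. With $\sigma:=\Lambda_A'(q)$, it follows that
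\[
 n^{-1}\log Y\to(p-1)\Gamma'(p)-\Gamma(p)=\sigma,\qquad n^{-1}\log(XY)\to q\sigma-\Lambda_A(q)=-\tilde I_A(\sigma).
\]
By~\eqref{eq:priced}, the $\tilde P$-expectation of $1_{\{X\le e^{n^2}\}}Z_n'/Y$ is at most $3$. So $\tilde P[Z_n'\le6Y]\ge1/2-o(1)$. Returning to $P$, we find $t_{Z_n'}(ns)\ge e^{n\tilde I_A(\sigma)+o(n)}$ whenever $\sigma<s\le0$. Now let $\sigma$ approach $s\wedge\Lambda_A'(0)$ from below. This proves~\eqref{eq:ld2}, because $\tilde I_A$ is continuous and is constant to the right of $\Lambda_A'(0)$.

\emph{Step 4: comparison on a central interval.} Choose $s_0,s_1,s_1'$ with
\[
 -a(1)<s_0<-b(1),\qquad b(0)<s_1<s_1'<a(0).
\]
Choose $s_*\in(s_2,s_0)$ so close to $s_2$ that
\begin{equation}\label{eq:sstar}
 \Lambda_B(q_2)-q_2s_*<\Lambda_A(q_2)-q_2s_2=\tilde I_A(s_2)\le\tilde I_A(s_*).
\end{equation}

On $[s_*,s_0]$ we have $\tilde I_A>\tilde I_B$. This is clear if the minimum defining $\tilde I_A$ is attained at some $q<0$. Otherwise $\tilde I_A(s)=0$, while $\tilde I_B(s)<0$ because $s<\Lambda_B'(0)$.

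On $[s_0,s_1']$ we have $I_A<I_B$. This is clear if the minimum defining $I_B$ is attained in $(0,1)$. Otherwise $I_B(s)=0\wedge(-s)$, while $-a(1)<s<a(0)$ implies $I_A(s)<0\wedge(-s)$.

The functions estimated in~\eqref{eq:ld1} and~\eqref{eq:ld2} are monotone in $s$, and the exponents are continuous. So the estimates are uniform on compact intervals. For large $n$ we conclude that
\begin{equation}\label{eq:central}
 t_{Z_n'}\ge2t_{Z_n}\ \text{ on }[ns_*,ns_0],\qquad t_{Z_n'}\ge t_{Z_n}\ \text{ on }[ns_0,ns_1'].
\end{equation}

\emph{Step 5: the two tails.} Let $\nu$ be the function in~\eqref{eq:mix} for $U_n$ and $y_n$. By~\eqref{eq:nu} and~\eqref{eq:negmoment},
\[
 \int_{-\infty}^{ns_*}\nu\,t_{Z_n}\,ds\le K\nu(ns_*)e^{-q_2ns_*}d_{q_2}(Z_n)\le\nu(ns_*)\,e^{n(\Lambda_B(q_2)-q_2s_*)+o(n)}.
\]
By~\eqref{eq:nu}, \eqref{eq:ld2} and~\eqref{eq:central}, the integral of $\nu\,(t_{Z_n'}-t_{Z_n})$ over $[ns_*,ns_*+1]$ is at least $\nu(ns_*)e^{n\tilde I_A(s_*)+o(n)}$. In view of~\eqref{eq:sstar}, this exceeds the lower tail for large $n$.

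For the upper tail we use the continuity of $b$ at $0$. Let $\eps>0$ and $h:=b(0)-\eps$. For small $\beta>0$, Lemma~\ref{le:spectrum}(i) gives
\[
 E[Z_n(nh-\log Z_n)^+]\le\beta^{-1}e^{\beta nh}E[Z_n^{1-\beta}]\le e^{n\beta(h-(1-\beta)b(\beta))+o(n)}\to0.
\]
Together with $D_0(Z_n)\le nb(0)+o(n)$, this yields $E[Z_n(\log Z_n-nh)^+]\le\eps n+o(n)$. As $\eps$ is arbitrary, we have for every $s'>b(0)$
\begin{equation}\label{eq:upper}
 \int_{ns'}^\infty e^st_{Z_n}(s)\,ds\le E[Z_n(\log Z_n-ns')^+]=o(n).
\end{equation}
The integrand is nonincreasing, so taking $s'<s_1$ shows that it tends to $0$ uniformly on $[ns_1,\infty)$. On the other hand, $e^st_{Z_n'}(s)=1-E[e^s\wedge Z_n']\to1$ uniformly on $[0,ns_1']$, by~\eqref{eq:ld1} and $I_A(s_1')<-s_1'$.

Put $\bar\nu:=e^{-ns_1'}\nu(ns_1')$ and use~\eqref{eq:nu} with $q_1=1$. For large $n$,
\[
 \int_{ns_1}^{ns_1'}\nu\,(t_{Z_n'}-t_{Z_n})\,ds\ge\frac{n(s_1'-s_1)}{2K}\,\bar\nu,\qquad \int_{ns_1'}^\infty\nu\,t_{Z_n}\,ds\le K\bar\nu\,o(n),
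\]
where the second estimate comes from~\eqref{eq:upper}.

Both tails are thus outweighed by disjoint parts of the central interval, on which $t_{Z_n'}\ge t_{Z_n}$. Hence $\int\nu\,t_{Z_n}\,ds\le\int\nu\,t_{Z_n'}\,ds$ for large $n$. By~\eqref{eq:mix}, this contradicts~\eqref{eq:contra}.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{pr:regular}}

By Lemma~\ref{le:spectrum}(i), $\phi(\beta)\le D_\beta(Z)$ for every pricing density. A direct computation shows that
\begin{equation}\label{eq:haradual}
 E[U_\beta^*(yZ)]=\big(U_\beta^{D_\beta(Z)}\big)^*(y)\qquad\text{if }D_\beta(Z)<\infty.
\end{equation}
Together with~\eqref{eq:hara} and Lemma~\ref{le:duality}(iii), this proves (ii).

In case (i), the cone $\cG$ is finitely generated. Apply Lemma~\ref{le:duality}(ii) to $U_\beta$, with $y=1$ for finite $\beta$ and $y=e^{\pm\phi(\beta)}$ for $\beta=\pm\infty$. We obtain a pricing density with $D_\beta(Z)=\phi(\beta)$. Mixing it with a small amount of a strictly positive pricing density makes it $J$-integrable and changes $D_\beta$ by arbitrarily little.

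In case (iii), let $Z^0=\mathcal E(-\int\lambda\,dM)$. Then $Z_T^0$ is a pricing density. For each $u\in\R$, the conditional moments $E[(Z_T^0/Z_\sigma^0)^u|\cF_\sigma]$ are bounded uniformly over all stopping times $\sigma$. In particular, $\phi$ is finite on $\R$. We use two duality theorems for the market $A$ in question.
\begin{itemize}
\item For $\beta>0$, $(AU_\beta)^*(y)$ is the infimum of $E[U_\beta^*(yZ)]$ over the densities of equivalent local martingale measures~\cite[Theorem~2.2]{KS}.
\item If $U$ is a utility function on $\R$ and $AU(x)<U(\infty)$, then $AU(x)$ is the minimum of $E[U^*(yZ)]+xy$ over $y>0$ and all pricing densities $Z$~\cite{BF}. This applies to $U_\beta$ for $\beta\le0$ and $x<0$.
\end{itemize}
By~\eqref{eq:hara} and~\eqref{e:haradual-restate}, $\phi(\beta)$ is the infimum of $D_\beta$ over all pricing densities; here we use~\eqref{eq:haradual} also in the equivalent form
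\begin{equation}\label{e:haradual-restate}
 \inf_{y>0}\big\{E[U_\beta^*(yZ)]+xy\big\}=U_\beta^{D_\beta(Z)}(x).
\end{equation}

It remains to approximate a pricing density $Z$ with $d_q(Z)<\infty$. Let $Z_t=E[Z|\cF_t]$; this martingale is continuous, and we take $\cF_0$ to be trivial. For $k\ge2$ put
\[
 \sigma:=\inf\{t:Z_t\ge k\}\wedge T,\qquad Z^{(k)}:=Z_\sigma Z_T^0/Z_\sigma^0.
\]
If $N$ is a gains process bounded from below, then $E[Z^{(k)}N_T]\le E[ZN_\sigma]\le0$. So $Z^{(k)}$ is a pricing density. It has all positive moments, and it equals $Z$ on $\{\sigma=T\}$.

Write $d_q(Z)=E[V(Z)]$, where $V''(z)=z^{q-2}$ and $V(1)=V'(1)=0$. For $k\ge2$, $V(k)$ is comparable to $k$, $k\log k$ or $k^q$, according as $q<1$, $q=1$ or $q>1$. Hence $V(kz)\le cV(k)(z^{|q|+2}+z^{-|q|-2})$ with $c$ independent of $k$. By the moment bounds and the conditional Jensen inequality,
\[
 E[V(Z^{(k)})1_{\{\sigma<T\}}]\le c'V(k)P[\sigma<T]\le c'E[V(Z)1_{\{\sigma<T\}}]\to0.
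\]
Thus $\limsup_kd_q(Z^{(k)})\le d_q(Z)$. Finally, $(1-\eps)Z^{(k)}+\eps Z_T^0$ has moments of all real orders. By convexity, its $d_q$-value is at most $(1-\eps)d_q(Z^{(k)})+\eps d_q(Z_T^0)$. Letting $k\to\infty$ and $\eps\to0$ completes the proof.

If $\cF_0$ is not trivial, one first replaces $Z$ by $Z1_{\{Z_0\le j\}}/E[Z1_{\{Z_0\le j\}}]$, mixed with $\eps Z_T^0$. This is a pricing density with bounded initial value. Letting $j\to\infty$ and then $\eps\to0$ recovers $d_q(Z)$, by dominated convergence and convexity. The argument above then applies for large $k$.\hfill$\square$

\end{document}
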